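# On Multi-Server Coded Caching with Caches of at Most One File

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case delivery time when $L$ servers deliver files from a library of size $N\ge2$ to $K$ users through a random linear network over a large finite field, and each user caches $M\le1$ files. For $K\ge N+L-1$ and $M\le 1/K$, we prove that the optimal delivery time over all schemes is exactly $(N+L-1)(1-M)/L$. For $L\le N$, every $M\le1$ and any number of users, we achieve the delivery time $(N+L)/(L(1+M))$. In the same range, no scheme with linear cache placement and arbitrary delivery takes less than $1-3/N-4(N/K)^{1/4}$ times this value. This determines the tradeoff for linear placement asymptotically as $N$ and $K/N$ grow: the cache divides the delivery time by $1+M$. In this limit, with $L$ proportional to $N$ and $M>0$, every uncoded placement is strictly worse. The scheme codes across files so that the aligned interference at a user is exactly what that user needs to exploit its cache.

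## I. Introduction

Coded caching [1] uses content stored during off-peak hours to serve several users with one transmission. For $L$ servers and a linear network, zero forcing serves $\min\{K,L+KM/N\}$ users at a time [2]. This is optimal among one-shot linear schemes with uncoded placement [3], [4]. Interference alignment can do better [5], [6], and it determines the delivery time of fading interference networks within a factor of $13.5$ [5].

When caches are small, coding across files matters. For one server and $N\le K$, Chen, Fan and Letaief [7] proved that the optimal delivery time is $N(1-M)$ for $M\le1/K$. Further coded placements appear in [8], [9], and the single-server tradeoff is known within a factor of about two [10]. Shariatpanahi and Khalaj [11] brought the placement of [7] to multiple servers. They obtained the optimal time $(N-1)/L$ for $K=N$, $M=1/N$, distinct requests, and $L$ dividing $N-1$.

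In [7] and [11], all the caches together hold at most one file, so their relative gain vanishes as users are added. We ask what a cache of a fixed fraction of a file is worth when there are many users and any request pattern may occur. Our results, for linear networks over large fields, are as follows.

- For $K\ge N+L-1$ and $M\le1/K$, the optimal time over all schemes is $(N+L-1)(1-M)/L$ (Theorem 1).
- For $L\le N$, $M\le1$ and every $K$, the time $\frac{N+L}{L(1+M)}$ is achievable (Theorem 2).
- For $L\le N$ and $M\le1$, this time is asymptotically optimal among schemes with linear placement as $N\to\infty$ and $K/N\to\infty$, uniformly in $L$ and $M$ (Theorem 3).

For example, take $L=N/2$ and $M=1$ in this limit. The time without caches is $3$, the scheme of [5] gives $2.5$ in its fading model, and every uncoded placement needs more than $1.76$. The optimum for linear placement is $1.5$.

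We use several earlier ideas. The case $M=0$ is the counterpart of the compound broadcast channel [12]–[14]. Alignment on monomials comes from [15], and its forms for constant channels from [16], [17]. The expression $N/(1+M)$ appears in the work of Yao and Jafar [18] on one server with generic linear demands and generic side information. Aligned interference is used for decoding in a $2\times2$ example of [5].

Section II gives the model. Section III treats three parameter ranges, one for each theorem. Section IV concludes.

## II. System Model

We use the linear network of [2]. In each channel use the servers send $\mathbf x\in\mathbb F_q^L$, with $q=2^m$, and user $k\in[K]$ receives
$$y_k=\mathbf h_k^{T}\mathbf x .$$
The matrix $\mathbf H=(h_{k,l})$ has independent uniform entries, stays fixed, and is known to all nodes. The servers hold a library $\mathcal W=(W_1,\dots,W_N)$ of $N\ge2$ independent uniform files of $F$ bits.

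In the *placement phase*, user $k$ stores a function $Z_k$ of the library, of at most $MF$ bits. The placement is *linear* if each stored bit is a modulo-two sum of library bits, possibly from different files. This includes $\mathbb F_q$-linear placements. It is *uncoded* if each stored bit is a library bit.

In the *delivery phase*, user $k$ requests $W_{d_k}$. All vectors $\mathbf d\in[N]^K$ are allowed. The servers send an $L\times\tau$ block $X$, which may be any function of $\mathcal W$, $\mathbf d$ and $\mathbf H$. User $k$ knows $\mathbf d$ and decodes from $Z_k$ and $Y_k=\mathbf h_k^TX$. The *delivery time* is $m\tau/F$.

A value $T$ is achievable if, with probability tending to one as $m\to\infty$, the matrix $\mathbf H$ admits schemes of delivery time at most $T$ whose worst-case error probability vanishes as $F\to\infty$. Let $T^*(M)$ be the infimum of the achievable values, and let $T^*_{\rm lin}(M)\ge T^*(M)$ be the infimum under linear placement.

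Our lower bounds hold for every $\mathbf H$ in which any $L$ rows are independent, an event of probability tending to one. For such $\mathbf H$, any $L$ of the outputs $Y_k$ determine $X$. In these bounds, entropies are divided by $F$ and the vanishing terms from Fano's inequality are omitted. In particular,
$$T\ge H(Y_k|Z_k)=H(W_{d_k}|Z_k)+H(Y_k|W_{d_k},Z_k). \tag{1}$$

## III. The Low Memory Regime

We describe our schemes with the $h_{k,l}$ treated as indeterminates. A *formal scheme* for files of $F_0$ bits consists of a linear placement and, for each request vector, a finite list of vectors $\mathbf x\in\mathbb F_2[\mathbf h,\mathbf z]^L$. Here $\mathbf z$ denotes auxiliary indeterminates, and each $\mathbf x$ is an $\mathbb F_2$-linear function of the library. User $k$ hears the list of polynomials $\mathbf h_k^T\mathbf x$ and must decode from this list and its cache.

The *load* $\rho$ is the largest dimension, over users and request vectors, of the $\mathbb F_2$-space of lists that a user can hear. The next lemma shows that only the load matters, and not the length of the list.

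**Lemma 1.** *A formal scheme with caches of at most $MF_0$ bits and load $\rho$ gives $T^*_{\rm lin}(M)\le\rho/F_0$.*

*Proof.* Replace each vector by the list of its coefficients with respect to the monomials in $\mathbf z$. This removes $\mathbf z$ and changes neither the load nor decodability.

Only finitely many nonzero lists can be heard. Choose a nonzero polynomial from each, and let $P$ be their product. By the Schwartz–Zippel lemma, $P(\mathbf H)\ne0$ with probability at least $1-\deg P/q$. Evaluation at such an $\mathbf H$ is injective on each user's space of lists.

Take files of $nF_0$ bits and run $n$ copies of the scheme. For a given request vector, collect all the evaluated vectors as the columns of a matrix $X_0$. The row $\mathbf h_k^TX_0$ lies in an $\mathbb F_2$-space of dimension at most $n\rho$. A uniformly random matrix $C$ over $\mathbb F_q$ with $\tau$ columns annihilates a given nonzero row with probability $2^{-m\tau}$. If $2^{m\tau}>K2^{n\rho}$, some $C$ is therefore injective on all $K$ spaces. The servers send $X_0C$, and each user recovers its lists without error. As $n\to\infty$, the delivery time tends to $\rho/F_0$. ∎

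The next bound combines the argument for compound channels [12], [13] with the chain of [10, Lemma 2].

**Lemma 2.** *If $K\ge L$, every scheme satisfies*
$$LT\ge\sum_{k=1}^{L}H(W_1|Z_k)+\sum_{n=2}^{\min\{N,K-L+1\}}H(W_n|W_1,\dots,W_{n-1},Z_1,\dots,Z_{L+n-1}), \tag{2}$$
*and the same holds after any relabeling of users and files.*

*Proof.* Let users $1,\dots,L$ request $W_1$, and let user $L+n-1$ request $W_n$. Add (1) over the first $L$ users. Since their outputs determine $X$, the last terms add up to at least $H(X|W_1,Z_1,\dots,Z_L)$. Condition further on $Z_{L+1}$. Then $X$ determines $W_2$, so this quantity is at least
$$H(W_2|W_1,Z_1,\dots,Z_{L+1})+H(X|W_1,W_2,Z_1,\dots,Z_{L+1}).$$
Repeating this step gives (2). ∎

### A. Problem Parameters: $K\ge N+L-1$, $M\le1/K$

In this range the placement of [7] suffices. The delivery makes part of each user's aligned interference equal to the subfiles that it must remove from its cache.

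**Example 1.** Let $L=N=2$, $K=4$ and $M=1/4$. Split the files $A$ and $B$ into four subfiles each, and set $Z_k=A_k+B_k$. Suppose that the requests are $(A,A,B,B)$. Put $\bar A=A_1+A_2$ and $\bar B=B_3+B_4$. Split each of $A_3,A_4,\bar A,B_1,B_2,\bar B$ into two pieces, marked by superscripts.

Write the pieces of $A$ as polynomials of large degree in $\mathbf h_3,\mathbf h_4$, and send them two at a time, with zero forcing at users 3 and 4. Each of these two users hears one polynomial of about the size of one piece. The transmitted vector does not involve $\mathbf h_1$ or $\mathbf h_2$, so users 1 and 2 can read off both pieces. Treat $B$ symmetrically. In the resulting delivery table, $*$ is an unused polynomial.

| Vector | User 1 | User 2 | User 3 | User 4 |
|---|---|---|---|---|
| $(A_3^1,A_4^2)$ | both | both | $A_3^1$ | $A_4^2$ |
| $(A_4^1,\bar A^2)$ | both | both | $*$ | $A_4^1$ |
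| $(\bar A^1,A_3^2)$ | both | both | $A_3^2$ | $*$ |
| $(B_1^1,B_2^2)$ | $B_1^1$ | $B_2^2$ | both | both |
| $(B_2^1,\bar B^2)$ | $*$ | $B_2^1$ | both | both |
| $(\bar B^1,B_1^2)$ | $B_1^2$ | $*$ | both | both |

User 1 obtains $B_1$, hence $A_1$ from its cache, and then all of $A$. The other users decode in the same way. Each user hears nine pieces of size $1/8$, so the delivery time approaches $9/8$.

**Theorem 1.** *Suppose $K\ge N+L-1$. Then for every $M$,*
$$T^*(M)\ge\frac{(N+L-1)(1-M)}{L}, \tag{3}$$
*and equality holds for $0\le M\le1/K$.*

*Proof. Converse.* Conditioning on all of $Z_1,\dots,Z_{N+L-1}$ shows that the second sum in (2) is at least
$$H(W_2,\dots,W_N|W_1,Z_1,\dots,Z_{N+L-1})\ge N-1-\sum_{k=1}^{N+L-1}H(Z_k|W_1).$$
For $k\le L$ use $H(W_1|Z_k)-H(Z_k|W_1)=1-H(Z_k)\ge1-M$. For the other $N-1$ users use $H(Z_k|W_1)\le M$. This gives (3).

*Sending one vector.* Fix a large integer $D$. A *piece* consists of $D^{KL}$ bits, and a file consists of $KL$ pieces. Let $G_n$ be the set of users requesting $W_n$. Regard a piece formed from $W_n$ as a polynomial of degree less than $D$ in each of the following $KL$ variables: $h_{j,l}$ for $j\notin G_n$, and $z_{j,l}$ for $j\in G_n$.

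Let $\mathbf p$ be a vector of $L$ such pieces, some of which are assigned to distinct users outside $G_n$. Form an $L\times L$ matrix $Q$ as follows. The row of a piece assigned to user $j$ is $\mathbf h_j^T$, and the other rows are distinct unit vectors. Then $\det Q$ is a nonzero polynomial. Send $\mathbf x=\operatorname{adj}(Q)\mathbf p$.

- For $k\in G_n$, the variables $\mathbf h_k$ do not occur in $\mathbf x$. Thus $\mathbf h_k^T\mathbf x$ determines $\mathbf x$, and hence $\mathbf p$. The contribution to the load is at most $LD^{KL}$.
- For $j\notin G_n$, the polynomial $\mathbf h_j^T\mathbf x$ has degree less than $D+2$ in each of the same $KL$ variables. The contribution is at most $(D+2)^{KL}$. If a piece is assigned to $j$, this polynomial is that piece times $\det Q$.

*The point $M=0$.* Send each requested file as $K$ vectors, without assignments. If $N'$ files are requested, the load divided by the file size tends, as $D\to\infty$, to at most
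$$\frac{N'+L-1}{L}. \tag{4}$$
This holds for every $K$.

*The point $M=1/K$.* Split $W_n$ into subfiles $W_n^1,\dots,W_n^K$ of $L$ pieces each, and set $Z_k=\sum_nW_n^k$. If some file is not requested, use (4). This suffices because $K\ge N+L-1$ implies $N+L-2\le(N+L-1)(1-1/K)$.

Otherwise, choose a user $k_n\in G_n$ for each $n$ and form the $K-1$ packets
$$W_n^j\quad(j\notin G_n),\qquad W_n^j+W_n^{k_n}\quad(j\in G_n\setminus\{k_n\}).$$
For $j\notin G_n$, assign the pieces of $W_n^j$ to user $j$. Number the packets modulo $K-1$. Form $K-1$ vectors, where entry $l$ of vector $i$ is piece $l$ of packet $i+l$. Since $L\le K-1$, each vector uses $L$ different packets, so it can be sent as above.

A user $k\in G_n$ obtains $W_{n'}^k$ for all $n'\ne n$, and hence $W_n^k$ from its cache. It also obtains all the packets of file $n$, and together with $W_n^k$ these determine $W_n$. The load divided by the file size is at most
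$$\frac{(K-1)\left[L+(N-1)(1+2/D)^{KL}\right]}{KL}\ \longrightarrow\ \frac{(N+L-1)(1-1/K)}{L}.$$
Lemma 1 and memory sharing between the two points complete the proof. ∎

To compare with uncoded placement, average (2) over all relabelings, as in [19]. The fraction of a file found in $k$ given caches is on average at most $kM/N$. For $K\ge N+L-1$, every uncoded placement therefore has
$$LT\ge N+L-1-M\left(L+\frac{N-1}{2}\right).$$
In the range $M\le1/K$ it thus loses at least $(N-1)M/(2L)$.

**Remark 1.** Distinct requests need not be the worst case when there are several servers. Take $K=N\ge3$, $L=N-1$ and $M=1/N$, where [11] obtains $T=1$ for distinct requests. Averaging (2) over the files gives
$$LT\ge L\left(1-\frac1{N^2}\right)+1-\frac1{N-1}>L .$$
So no scheme attains $T=1$ for all request vectors at this point.

### B. Problem Parameters: Any $K$, $M\le1$

We now give a scheme whose gain does not depend on $K$. The files are treated as polynomials already in the placement phase. Each cache stores sums of the same form as the interference that its user will hear.

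**Example 2.** Let $N=4$, $L=2$ and $M=1$, with any number of users. Write $W_n=(w_n',w_n'')$ as two polynomials of large degree in the variables $z_{k,n}$, $k\in[K]$, $n\in[4]$. User $k$ stores
$$Z_k'=\sum_nz_{k,n}w_n',\qquad Z_k''=\sum_nz_{k,n}w_n'',$$
which is asymptotically one file. Once the requests are known, define
$$\partial=\sum_k\frac{\partial}{\partial z_{k,d_k}},\qquad X_n=w_n''+\partial w_n' .$$
The product rule gives
$$Z_k''+\partial Z_k'=\sum_nz_{k,n}X_n+w'_{d_k}.$$
So user $k$ needs only $\sum_nz_{k,n}X_n$, which yields $w'_{d_k}$, and $X_{d_k}$, which then yields $w''_{d_k}$.

The servers send $(X_1,X_2)$ after renaming $z_{k,l}$ as $h_{k,l}$ for every $k$ and $l\in\{1,2\}$ with $d_k\ne l$. They send $(X_3,X_4)$ in the same way. The terms of unrequested files add up in the network. The term of the requested file is multiplied by a variable that occurs nowhere else, so it stays separate.

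| Vector | User $k$ with $d_k=1$ | User $k$ with $d_k=3$ |
|---|---|---|
| $(X_1,X_2)$ | $X_1$ and $z_{k,2}X_2$ | $z_{k,1}X_1+z_{k,2}X_2$ |
| $(X_3,X_4)$ | $z_{k,3}X_3+z_{k,4}X_4$ | $X_3$ and $z_{k,4}X_4$ |

Each user hears three polynomials and a file consists of two. The delivery time approaches $3/2$. Without caches it is $5/2$ for $K\ge5$.

**Theorem 2.** *For every number of users $K$:*

*(a) if $L\le N$ and $M\le1$, then $T^*_{\rm lin}(M)\le\dfrac{N+L}{L(1+M)}$;*

*(b) if $M\le1/L$, then $T^*_{\rm lin}(M)\le\dfrac{N+L-1}{L(1+M)}$.*

*Proof.* The case $M=0$ follows from (4). Otherwise choose positive integers $s,u$ with $s/u<M$. At the end we let $s/u$ tend to $M$.

*Subfiles.* Split each file into $Lu$ subfiles. Arrange all the subfiles at positions $(b,l)$, where $b\in[Nu]$ is a *block* and $l\in[L]$ is a server. The file at position $(b,l)$ is
$$\nu(b,l)\equiv b+l \pmod N\ \text{ in case (a)},\qquad \nu(b,l)\equiv b\pmod N\ \text{ in case (b)}.$$
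Introduce a variable $\alpha$ and variables $z_{k,b,l}$, and let $v$ be the total number of these variables. The subfile at $(b,l)$ consists of $s+u$ binary polynomials,
$$w'_{b,l,a}\quad(a\in[s]),\qquad w''_{b,l,e}\quad(e\in[u]),$$
each of degree less than $D$ in every variable. Thus $F_0=Lu(s+u)D^v$.

*Labels.* For each file, list its $Lus$ triples $(b,l,a)$ in lexicographic order and label them cyclically by $1,\dots,u$. A block contains at most $s$ triples of the file in case (a), and at most $Ls$ in case (b). In both cases this number is at most $u$, and the triples of a block are consecutive. Hence:

(L) For each file and each $e\in[u]$, exactly $Ls$ triples of the file have label $e$, and they lie in distinct blocks.

The scheme is given in Algorithm 1.

---

**Algorithm 1** Polynomial placement and delivery

*Placement.* For $0\le i<Ls$, $a\in[s]$ and $e\in[u]$, user $k$ stores
$$Z'_{k,i,a}=\sum_{b,l}\alpha^{ib}z_{k,b,l}\,w'_{b,l,a},\qquad Z''_{k,i,e}=\sum_{b,l}\alpha^{ib}z_{k,b,l}\,w''_{b,l,e}.$$

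*Delivery.*

1. Let $\partial_{e,a}$ be the sum of the formal derivatives $\partial/\partial z_{k,b,l}$ over all $(k,b,l)$ such that $\nu(b,l)=d_k$ and $(b,l,a)$ has label $e$.
2. Put $X_{b,l,e}=w''_{b,l,e}+\sum_{a}\partial_{e,a}w'_{b,l,a}$.
3. For each block $b$, let $\psi_b$ rename $z_{k,b,l}$ as $h_{k,l}$ whenever $\nu(b,l)\ne d_k$, leaving all other variables unchanged.
4. For each $b$ and $e$, send the vector $\big(\psi_b(X_{b,l,e})\big)_{l\in[L]}$.

---

*Memory.* Each cache holds $Ls(s+u)$ polynomials. Their degrees exceed $D$ by at most a constant independent of $D$. The cache size divided by $F_0$ is therefore at most $s/u+o(1)$, which is below $M$ for large $D$.

*Received polynomials.* From the vector indexed by $(b,e)$, user $k$ hears
$$\psi_b\Big(\sum_{l:\,\nu(b,l)\ne d_k}z_{k,b,l}X_{b,l,e}\Big)+\sum_{l:\,\nu(b,l)=d_k}h_{k,l}\,\psi_b(X_{b,l,e}). \tag{5}$$
The variables $h_{k,l}$ in the second sum do not occur in the image of $\psi_b$, and $\psi_b$ is injective. So the user recovers the first sum, and also each $X_{b,l,e}$ with $\nu(b,l)=d_k$. In particular it knows $\sum_lz_{k,b,l}X_{b,l,e}$ for all $b$ and $e$.

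*Decoding.* By the product rule,
$$Z''_{k,i,e}+\sum_a\partial_{e,a}Z'_{k,i,a}=\sum_b\alpha^{ib}\sum_lz_{k,b,l}X_{b,l,e}+\sum_{(b,l,a)}\alpha^{ib}w'_{b,l,a},$$
where the last sum runs over the triples of file $d_k$ with label $e$. The user knows the left side and the first term on the right. It therefore knows the last sum for $0\le i<Ls$.

By (L), these sums form a square Vandermonde system with distinct nodes $\alpha^b$. The system is nonsingular over the field of rational functions. Solving it for each $e$ gives every $w'_{b,l,a}$ of the requested file. Step 2 then gives every $w''_{b,l,e}$ of that file.

*Load.* For each $e$, the expressions (5) are determined by $Lu$ polynomials of the requested file and one polynomial for each block that contains another file. There are at most $Nu$ such blocks in case (a), and $(N-1)u$ in case (b). Each of these polynomials lies in a space of dimension $(D+1)^v$. In case (a),
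$$\frac{\rho}{F_0}\le\frac{u(Lu+Nu)(D+1)^v}{Lu(s+u)D^v}\ \longrightarrow\ \frac{N+L}{L(1+s/u)}.$$
In case (b), $N$ is replaced by $N-1$. Lemma 1 completes the proof. ∎

For $K\ge N+L-1$ and $M\le1/L$, comparison with (3) shows that no scheme of any kind takes less than $1-M^2$ times the bound in (b).

**Remark 2.** In Algorithm 1, server $l$ uses only the subfiles at positions $(b,l)$. Theorem 2 therefore holds even if the servers store disjoint fractions $1/L$ of the library.

### C. Problem Parameters: $K\gg N\ge L$, $M\le1$, Linear Placement

We now show that the factor $1+M$ is asymptotically the best possible for linear placement. The proof has two parts. Decoding forces the transmission to share information with the caches. On the other hand, no signal can share much information with most members of a large random group of caches, unless it carries much information about the library.

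Let $\mathcal V$ be the space of $\mathbb F_2$-linear functions of the library. We identify a subspace $A\subseteq\mathcal V$ with the random variable formed by its values, and write $|A|=\dim A/F=H(A)$. Each cache $Z_k$ is such a subspace. For any random variable $\Xi$, the function $f(A)=I(\Xi;A)$ satisfies
$$f(A)+f(B)\le f(A+B)+f(A\cap B), \tag{6}$$
because $|A|$ is modular and $H(A|\Xi)$ is submodular.

We divide the library into layers according to how heavily it is cached, as in the Harder–Narasimhan filtration [20]. Put $\mu(A)=\frac1K\sum_k|Z_k\cap A|$ and $U_0=0$. Given $U_{i-1}\ne\mathcal V$, choose $U_i\supsetneq U_{i-1}$ to maximize
$$c_i=\frac{\mu(U_i)-\mu(U_{i-1})}{v_i},\qquad\text{where } v_i=|U_i|-|U_{i-1}| .$$
The sequence ends at $\mathcal V$. If $c_{i+1}>c_i$, then $U_{i+1}$ would have been a better choice than $U_i$. Hence
$$c_1\ge c_2\ge\dots\ge0,\qquad\sum_iv_i=N,\qquad\sum_ic_iv_i\le M. \tag{7}$$

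**Lemma 3.** *Let $G$ be a uniformly random ordered set of $g$ users, where $1\le g<K$. There is a number $\eta(G)\ge0$ such that, for every random variable $\Xi$ and every $j$,*
$$\frac1g\sum_{k\in G}I(\Xi;Z_k|U_j)\le\sum_{i>j}c_i\,I(\Xi;U_i|U_{i-1})+\eta(G), \tag{8}$$
*and*
$$\mathbb E\,\eta(G)\le\eta:=\frac12\left(\sqrt{\frac{NM}{g}}+M\sqrt{\frac{g}{K-g}}\right).$$
*In (8) the set $G$ is fixed, and the choice of $\Xi$ may depend on it.*

*Proof. Reduction to one layer.* Put $Z_{k,i}=(Z_k\cap U_i)+U_{i-1}$. For $i\ge j$ put $A_i=(Z_k\cap U_i)+U_j$. For $i>j$ we have $A_i\cap U_{i-1}=A_{i-1}$ and $A_i+U_{i-1}=Z_{k,i}$. By (6),
$$f(A_i)-f(A_{i-1})\le f(Z_{k,i})-f(U_{i-1}).$$
Summing over $i>j$ gives
$$I(\Xi;Z_k|U_j)\le\sum_{i>j}I(\Xi;Z_{k,i}|U_{i-1}). \tag{9}$$

Fix a layer $i$. For $U_{i-1}\subseteq C\subseteq U_i$, write $\|C\|=|C|-|U_{i-1}|$. Then $\|Z_{k,i}\cap C\|=|Z_k\cap C|-|Z_k\cap U_{i-1}|$. The choice of $U_i$ gives
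$$\frac1K\sum_k\|Z_{k,i}\cap C\|\le c_i\|C\|, \tag{10}$$
with equality for $C=U_i$.

*Replacing the caches by a chain.* Start with $C_0=U_i$ and $C_a=U_{i-1}$ for all $a\ge1$. Insert the spaces $Z=Z_{k,i}$, $k\in G$, one at a time, by the simultaneous update
$$C_a'=C_a+(Z\cap C_{a-1}),\qquad a\ge1 .$$
The sequence stays decreasing, and $C_a=U_{i-1}$ for $a>g$. By (6),
$$f(C_a')-f(C_a)\ge f(Z\cap C_{a-1})-f(Z\cap C_a), \tag{11}$$
and equality holds when $f$ is replaced by $\|\cdot\|$. Sum (11) over $a$ and over the insertions. With $r=I(\Xi;U_i|U_{i-1})$, the final chain satisfies
$$\sum_{k\in G}I(\Xi;Z_{k,i}|U_{i-1})\le\sum_{a\ge1}I(\Xi;C_a|U_{i-1})\le\sum_{a\ge1}\min\{r,\|C_a\|\}.$$

The chain does not depend on $\Xi$. Let $\omega_i$ be a nonnegative integer random variable with $\Pr(\omega_i\ge a\mid G)=\|C_a\|/v_i$. The last sum equals
$$\int_0^\infty\min\{r,\ v_i\Pr(\omega_i>x\mid G)\}\,dx\le gc_ir+v_i\,\mathbb E\big[(\omega_i-gc_i)^+\mid G\big].$$
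Together with (9), this proves (8) with
$$\eta(G)=\frac1g\sum_iv_i\,\mathbb E\big[(\omega_i-gc_i)^+\mid G\big].$$

*The expected error.* Follow $\sigma_1=\sum_{a\ge1}\|C_a\|$ and $\sigma_2=\sum_{a\ge1}(a-1)\|C_a\|$ through the insertions. By the equality case of (11), inserting $Z$ increases $\sigma_1$ by $\|Z\|$ and increases $\sigma_2$ by $\sum_{a\ge1}\|Z\cap C_a\|$.

After $t$ insertions, $\mathbb E\sigma_1=tc_iv_i$. The next user is uniform among the remaining $K-t$ users. By (10), the conditional expectation of the increase of $\sigma_2$ is at most $\frac{K}{K-g}c_i\sigma_1$. At the end we therefore have
$$\mathbb E\,\omega_i=gc_i,\qquad\mathbb E\,\omega_i(\omega_i-1)=\frac{2\,\mathbb E\sigma_2}{v_i}\le\frac{K}{K-g}\,g^2c_i^2 .$$
It follows that $\operatorname{Var}\omega_i\le gc_i+g^2c_i^2\,\frac{g}{K-g}$. Since $\mathbb E(\omega_i-\mathbb E\omega_i)^+\le\frac12\sqrt{\operatorname{Var}\omega_i}$,
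$$\mathbb E\,\eta(G)\le\frac12\sum_iv_i\left(\sqrt{\frac{c_i}{g}}+c_i\sqrt{\frac{g}{K-g}}\right).$$
The Cauchy–Schwarz inequality and (7) finish the proof. ∎

**Theorem 3.** *Suppose $L\le N$ and $M\le1$. Then, for every $K$,*
$$\left(1-\frac3N-4\Big(\frac NK\Big)^{1/4}\right)\frac{N+L}{L(1+M)}\ \le\ T^*_{\rm lin}(M)\ \le\ \frac{N+L}{L(1+M)} .$$

*Proof.* The upper bound is Theorem 2(a). For the lower bound put $\epsilon=(N/K)^{1/4}$. We may assume $\epsilon<1/4$, since the claim is trivial otherwise. Set
$$\beta=\lceil2\epsilon^2N\rceil,\qquad p=\lceil\epsilon^2K/\beta\rceil,\qquad g=\beta p .$$
Then $\beta\le N$ and $Np\le K/2+N\le K$. Also
$$L\le N/\epsilon^2=\epsilon^2K\le g\le\epsilon^2K+N=\epsilon^2(1+\epsilon^2)K .$$
Thus $NM/g\le\epsilon^2$ and $g/(K-g)\le2\epsilon^2$, so the constant of Lemma 3 satisfies $\eta\le3\epsilon/2$.

*Random requests.* Assign to the $N$ files disjoint sets of $p$ users each, uniformly at random. These users request their assigned files, and any remaining users request $W_1$. Independently, choose a uniformly random set $\mathcal B$ of $\beta$ files. Let $G$ consist of the $g$ users assigned to these files, in random order. Put
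$$\Xi=(X,W_{\mathcal B}),\qquad r_i=\mathbb E\,I(\Xi;U_i|U_{i-1}).$$
All information quantities are computed for fixed choices, and $\mathbb E$ averages over the choices. Lemma 3 gives, for every $j$,
$$\mathbb E\,\frac1g\sum_{k\in G}I(\Xi;Z_k|U_j)\le\sum_{i>j}c_ir_i+\eta. \tag{12}$$

*What the transmission must contain.* For $k\in G$, decodability gives
$$H(W_{d_k}|X,U_j)=I(W_{d_k};Z_k|X,U_j)\le I(\Xi;Z_k|U_j).$$
Since $\mathcal B$ is independent of the requests, the average of the left side is $\frac1N\mathbb E\sum_nH(W_n|X,U_j)$. Moreover,
$$\sum_{i>j}(v_i-r_i)=\mathbb E\,H(\mathcal W|\Xi,U_j)\le\mathbb E\sum_nH(W_n|X,U_j).$$
Combining these facts with (12), we get for every $j$
$$\sum_{i>j}(1+Nc_i)\,r_i\ge\sum_{i>j}v_i-N\eta. \tag{13}$$

*What each link must carry.* For $k\in G$,
$$H(Y_k|W_{d_k},Z_k)\ge H(Y_k|W_{\mathcal B},U_j,Z_k)\ge H(Y_k|W_{\mathcal B},U_j)-I(\Xi;Z_k|U_j).$$
Any $L$ outputs determine $X$. Averaging over the $L$-subsets of $G$ gives
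$$\frac1g\sum_{k\in G}H(Y_k|W_{\mathcal B},U_j)\ge\frac1LH(X|W_{\mathcal B},U_j)\ge\frac1L\big(H(\Xi|U_j)-\beta\big),$$
and $\mathbb E\,H(\Xi|U_j)\ge\sum_{i>j}r_i$.

For a random member $k$ of $G$, the pair $(k,d_k)$ is uniform on $[K]\times[N]$. Since $\sum_nI(W_n;Z_k)\le M$, the average of $H(W_{d_k}|Z_k)$ is at least $1-M/N$. Insert these bounds and (12) into (1), taking $j$ to be the number of layers with $c_i>1/L$. The result is
$$T\ge1-\frac MN-\frac\beta L-\eta+\frac1L\sum_i(1-Lc_i)^+\,r_i. \tag{14}$$

*Combining the two bounds.* For $c\ge0$ let
$$\varphi(c)=\frac{(1-Lc)^+}{1+Nc}.$$
This function is convex, nonincreasing and at most one. Multiply (13) by $\varphi(c_1)$ for $j=0$, and by $\varphi(c_{j+1})-\varphi(c_j)$ for each later $j$ before the last layer. By (7) these weights are nonnegative. Their sum is at most one, so neither $\eta$ nor the omitted Fano terms accumulate over the layers. Adding the weighted inequalities and applying Jensen's inequality with (7), we obtain
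$$\sum_i(1-Lc_i)^+r_i\ge\sum_iv_i\varphi(c_i)-N\eta\ge\frac{N-LM}{1+M}-N\eta .$$
With $\Theta=\frac{N+L}{L(1+M)}$, inequality (14) becomes
$$T\ge\Theta-\frac MN-\frac\beta L-\frac{N+L}{L}\,\eta .$$
Since $L\le N$ and $M\le1$, we have $\Theta\ge1$ and $(N+L)/L\le2\Theta$. The three error terms are therefore at most $\Theta/N$, $(4\epsilon^2+2/N)\Theta$ and $3\epsilon\Theta$. As $4\epsilon^2\le\epsilon$, their sum is at most $(3/N+4\epsilon)\Theta$. ∎

We again compare with uncoded placement under arbitrary delivery. A bit stored by $i$ users is absent from $k$ randomly chosen caches with probability $\prod_{j=0}^{k-1}\big(1-\frac{i}{K-j}\big)^+$. This expression is convex and nonincreasing in $i$, and the mean of $i$ over the library is at most $KM/N$. For $K\ge N+L-1$, averaging (2) therefore gives
$$T\ge1-\frac MN+\frac1L\sum_{k=L+1}^{N+L-1}\ \prod_{j=0}^{k-1}\Big(1-\frac{KM}{N(K-j)}\Big)^+ .$$
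Fix $0<M\le1$, and let $N\to\infty$, $K/N\to\infty$ and $L/N\to\lambda\in(0,1]$. This lower bound and $T^*_{\rm lin}(M)$ tend respectively to
$$1+\frac{e^{-\lambda M}}{\lambda}\cdot\frac{1-e^{-M}}{M}\qquad\text{and}\qquad1+\frac{1-\lambda M}{\lambda}\cdot\frac1{1+M}.$$
The first limit is strictly larger, because $e^{-\lambda M}>1-\lambda M\ge0$ and $(1-e^{-M})/M>1/(1+M)$. The relative advantage of coded placement thus persists in large networks.

## IV. Conclusions

For $K\ge N+L-1$ and $M\le1/K$, we found the exact worst-case delivery time of multi-server coded caching over a random linear network with a large field. For $L\le N$ and $M\le1$, we showed that the best linear placement asymptotically divides the delivery time by $1+M$ as $N$ and $K/N$ grow. The scheme that attains this gain works for any number of users and needs no shared data between the servers.

Theorem 3 is not proved for nonlinear placement, and it is informative only when $K$ is much larger than $N$. The tradeoff for $M>1$ is not determined here, nor is the worst-case tradeoff for $K<N+L-1$. Like other asymptotic alignment schemes, ours need very large files and fields.
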